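# A cube-root barrier for LASSO screening in attractive Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract** Two-step estimators of Gaussian graphical models often screen the edges by nodewise LASSO regressions on normalized data, and an edge lost at this stage cannot be recovered. We determine how weak an edge this step is guaranteed to keep when the model is attractive (all partial correlations are nonnegative) and no eigenvalue condition is imposed. Suppose that there are $n$ observations of $p\ge n^2$ variables and that $\log p/n$ is small. The worst-case threshold for the smallest nonzero partial correlation has order $(\log p/n)^{1/4}$ when the penalty is a large constant multiple of $(\log p/n)^{1/2}$, and order $(\log p/n)^{1/3}$ at the best penalty. The cube-root lower bound holds on a graph of maximum degree four, simultaneously for all choices of one penalty per node. Pooling the supports from at most $\log_2 n$ penalties attains the order $(\log p/n)^{1/2}$. The upper bounds need no sparsity assumption. Without the sign condition, an edge of constant strength can be lost at every penalty.

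**Keywords** graphical model, sure screening, neighborhood selection, total positivity, lower bound

**MSC(2020)** 62H22, 62J07

## 1 Introduction

The graph of a Gaussian graphical model records the nonzero entries of its concentration matrix. When the number of variables $p$ exceeds the sample size $n$, it is natural to discard most pairs of variables before fitting the model. Yang and Zhu [17] do this with the nodewise LASSO of [9]. They normalize the data, use one penalty for all nodes, and keep a pair if either of its two regressions selects it. A weighted graphical LASSO is then fitted to the remaining pairs. Related procedures screen by thresholded regressions [19] or by marginal correlations [7].

The screening guarantee in [17, Theorem 3.1] takes a penalty of order $\sqrt{\log p/n}$. It asks that the nonzero regression coefficients exceed a multiple of $\kappa_1^{-1}\sqrt{l_0\log p/n}$, where $l_0$ bounds the degrees and $\kappa_1$ is a restricted eigenvalue. As printed, however, the restricted eigenvalue is that of the concentration matrix rather than the covariance matrix, so nearly collinear variables are allowed. This raises the question of what the screening step can achieve with no control of collinearity.

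Two lines of work bear on this question. The first designs other algorithms, whose guarantees depend only on the degree and on the smallest nonzero partial correlation $\rho$ [11]. The closest results are those of Kelner et al. [5]. For attractive models, they recover the graph from $O(l_0\rho^{-2}\log(1/\rho)\log p)$ observations by a greedy method. By exhaustive search they need $O(\rho^{-2}\log p)$ observations, which is optimal [15]. Their guarantee for $\ell_1$ regression, valid for all walk-summable models, requires a preliminary greedy step and $O(l_0\rho^{-4}\log p)$ observations. See [12,16] for other estimators of attractive models.

The second line proves lower bounds for the LASSO under correlated designs [2,6,18]. These concern prediction or sparse recovery in a single regression. In particular, the idea of making two parts of a problem demand incompatible penalties appears in [18].

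We give matching upper and lower bounds for the unmodified screening step over all attractive models. When $p\ge n^2$ and $\log p/n$ is small, they read as follows.

| Choice of penalty | Worst-case order of $\rho$ needed to keep every edge |
|---|---|
| A large constant times $\sqrt{\log p/n}$ | $(\log p/n)^{1/4}$ |
| The best common penalty | $(\log p/n)^{1/3}$ |
| One penalty per node, chosen by an oracle | $(\log p/n)^{1/3}$ |
| A union of supports over a dyadic grid | $(\log p/n)^{1/2}$ |

Thus the LASSO screens attractive models without any eigenvalue or degree condition. With one penalty per node, however, it can need order $\rho^{-3}\log p$ observations where $\rho^{-2}\log p$ suffice to identify the graph. To our knowledge, neither fact was known.

Section 2 defines the screening step, and Section 3 states the results. Section 4 constructs the examples behind the lower bounds, and Section 5 concludes. Appendix A contains the proofs.

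## 2 The screening step

We observe $n$ independent copies of $(X_1,\dots,X_p)\sim\mathcal N_p(0,\Sigma)$, where $p\ge3$ and $\Sigma\succ0$. Let $\Theta=(\theta_{jk})=\Sigma^{-1}$ and $V=\{1,\dots,p\}$. The edge set $S$ consists of the pairs $\{j,k\}$ with $j\ne k$ and $\theta_{jk}\ne0$. We have
$$X_j=\sum_{k\ne j}\beta_{jk}X_k+\epsilon_j,\qquad \beta_{jk}=-\theta_{jk}/\theta_{jj},\qquad \sigma_j^2=\operatorname{Var}(\epsilon_j)=1/\theta_{jj},$$
with $\epsilon_j$ independent of $(X_k)_{k\ne j}$. The partial correlation $\rho_{jk}=-\theta_{jk}/\sqrt{\theta_{jj}\theta_{kk}}$ satisfies $\rho_{jk}^2=\beta_{jk}\beta_{kj}$.

We use the same symbol for a variable and for its column of $n$ observations. The symbols Var, Cov and sd refer to the population. For vectors in $\mathbb R^n$ we write $\langle a,b\rangle=a^{\mathrm T}b/n$ and $\|a\|^2=\langle a,a\rangle$. Put
$$s_l=\|X_l\|,\qquad x_l=X_l/s_l,\qquad \delta=\sqrt{\log p/n}.$$

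**Screening.** For $\lambda>0$, let
$$(\hat\beta_{jk}(\lambda))_{k\ne j}=\arg\min_b\ \frac12\Big\|x_j-\sum_{k\ne j}b_kx_k\Big\|^2+\lambda\sum_{k\ne j}|b_k|.$$
We say that $j$ *selects* $k$ if $\hat\beta_{jk}(\lambda)\neq0$. Given one penalty per node, set
$$\hat A(\lambda_1,\dots,\lambda_p)=\big\{\{j,k\}:\hat\beta_{jk}(\lambda_j)\ne0\ \text{ or }\ \hat\beta_{kj}(\lambda_k)\ne0\big\}.$$

When all penalties equal $\lambda$ we write $\hat A(\lambda)$. This is Step 1 of [17]. Almost surely it contains at most $np$ pairs. Centering the data only replaces $n$ by $n-1$. The procedure is invariant under rescaling of the variables, so we take $\Sigma_{jj}=1$ unless stated otherwise. On this scale, $\beta_{\min}$ denotes the smallest nonzero $|\beta_{jk}|$.

## 3 Theoretical results

We use two conditions.

(D.1) The model is attractive: $\theta_{jk}\le0$ for all $j\ne k$.

(D.2) $p\ge n^2$ and $\delta\le c_0$, where $c_0>0$ is a sufficiently small universal constant.

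Let $\mathcal M(\rho)$ be the class of models satisfying (D.1) with $\rho_{jk}\ge\rho$ on every edge. Condition (D.2) is needed only for the lower bounds, and it forces $n$ and $p$ to be large.

**Theorem 3.1.** *Suppose (D.2) holds. There is a universal constant $c>0$ with the following properties.*

*(i) There is a model in $\mathcal M(c\delta^{2/3})$, of maximum degree four, for which*
$$\mathrm P\big(S\subseteq\hat A(\lambda_1,\dots,\lambda_p)\ \text{for some }\lambda_1,\dots,\lambda_p>0\big)\le1/p.$$

*(ii) For each $\lambda\in[\delta,1]$ there is a model in $\mathcal M(c\max\{\lambda,\delta/\sqrt\lambda\})$, of maximum degree at most four, for which $\mathrm P(S\subseteq\hat A(\lambda))\le1/p$.*

In part (i) the penalties may depend on the data and on the true model. The bound therefore covers cross-validation and the scaled LASSO. It also applies to every two-step estimator whose support lies in the screened set.

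The next theorem gives an interval of penalties at each of which a given edge is kept.

**Theorem 3.2.** *There is a universal constant $K\ge100$ with the following property. Suppose (D.1) holds, $\{j,k\}\in S$, and $\lambda$ is a fixed number with*
$$K\max\Big\{\delta,\frac{\delta^2}{\beta_{kj}}\Big\}\le\lambda\le\frac{\beta_{jk}}K.\tag{3.1}$$
*Then $\mathrm P(\hat\beta_{jk}(\lambda)>0)\ge1-p^{-3}$.*

The upper end of (3.1) depends on the coefficient being estimated. The lower end depends on the coefficient of the reverse regression. Apart from (D.1), nothing is assumed about the rest of the model.

**Corollary 3.3.** *For a model in $\mathcal M(\rho)$, each of the following conclusions holds with probability at least $1-1/p$.*

*(i) If $\lambda\ge K\delta$ and $\rho\ge K\max\{\lambda,\delta/\sqrt\lambda\}$, then $S\subseteq\hat A(\lambda)$.*

*(ii) If $\beta_{\min}\ge K^2\delta$, then $S\subseteq\hat A(K\delta)$.*

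*(iii) If $\rho\ge K^2\delta$, then $S\subseteq\bigcup_i\hat A(2^iK\delta)$, where the union is over the integers $i\ge0$ with $2^iK\delta\le1$.*

Under (D.2), part (i) and Theorem 3.1(ii) show that the screening threshold at a common penalty $\lambda\in[K\delta,1]$ has order
$$\max\Big\{\lambda,\ \sqrt{\frac{\log p}{n\lambda}}\Big\}.$$
This is of order $\delta^{1/2}$ at $\lambda=K\delta$. Its minimum is $\delta^{2/3}$, attained at $\lambda=\delta^{2/3}$. By Theorem 3.1(i), tuning each node separately cannot improve this order.

Part (ii) removes $l_0$ and $\kappa_1$ from [17, Theorem 3.1] for attractive models, provided the constant in the penalty is large enough. The LASSO is equivariant under sign changes, so the corollary also covers models that become attractive after changing the signs of some variables. These include all forests.

Part (iii) pools supports over several penalties, as is done in [10]. Under (D.2) it keeps at most $np\log_2n\le p^{7/4}$ pairs, and no rule of this size has a better rate. Indeed, when $\Sigma=I$ such a rule keeps some pair with probability at most $3p^{-1/4}$. Give that pair the correlation $\rho\le\delta/4$. The Kullback–Leibler divergence of the new sample from the old one is at most $n\rho^2$. By the data processing inequality, the pair is now kept with probability at most $(n\rho^2+\log2)/\log(p^{1/4}/3)<1/2$.

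Finally, (D.1) cannot simply be dropped.

**Proposition 3.4.** *Suppose (D.2) holds. There is a model with unit variances, maximum degree three, $\Lambda_{\max}(\Sigma)\le5$ and $\beta_{\min}\ge1/3$ for which*
$$\mathrm P\big(S\subseteq\hat A(\lambda_1,\dots,\lambda_p)\ \text{for some }\lambda_1,\dots,\lambda_p>0\big)\le C/\sqrt{\log p},$$
*where $C$ is a universal constant.*

Here $\Theta\succeq I/5$, so condition (C.2) of [17] holds as printed. For general models, that condition must therefore be read with $\Sigma^{1/2}$ in place of $\Theta^{1/2}$, which is how the proof in [17] uses it.

## 4 Examples

### 4.1 An attractive model of degree four

Fix a large constant $B$, and then a small constant $c_1$. Let
$$\delta/c_1\le t\le c_1\sqrt\delta,\qquad D_0=Bt^2/\delta.\tag{4.1}$$
Then $t\le D_0\le1/2$. The model has four *core* nodes $j_1,j_2,k_1,k_2$, joined by edges with conductances
$$g_{j_1j_2}=t,\qquad g_{j_ak_b}=1\quad(a,b\in\{1,2\}),\qquad g_{k_1k_2}=1/t.$$
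The resistance of an edge is the reciprocal of its conductance. To each $k\in\{k_1,k_2\}$ we attach a tree with three parts.

1. A *stem* leads from $k$ to a node $o$. It has $L=\lceil2\log_2p\rceil$ edges, with resistances $t^2/2,t^2/4,\dots,t^2/2^L=:\omega$. The neighbor of $k$ on the stem is called $k^+$.
2. A complete binary tree of depth $h=\lceil\frac34\log_2p\rceil$ is rooted at $o$. All its resistances equal $\omega$.
3. From each leaf runs a path with resistances $2\omega,4\omega,\dots$, stopped as soon as its total resistance $D^2$ is at least $D_0^2$. Its last node is called a *tip*. Note that $D_0\le D\le2D_0\le1$.

These $O(p^{3/4}\log p)$ variables have density proportional to
$$\exp\Big\{-\frac12\sum_{\{u,v\}}g_{uv}(X_u-X_v)^2-X_{j_1}^2-X_{j_2}^2\Big\}.$$
We add independent $\mathcal N(0,1)$ variables to reach dimension $p$, and we do not rescale to unit variances.

The model is attractive and has maximum degree four. Since $\theta_{j_aj_a}=4+t$ and $\theta_{k_bk_b}=2+1/t+2/t^2$, every core edge has partial correlation of order $t$. The partial correlations of the tree edges are bounded below by a constant. So the model belongs to $\mathcal M(ct)$.

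The mechanism is, informally, as follows. The tips are noisy copies of $X_k$ at distance $D$. In the regression of a $j$-node, the best tip gains about $D\delta$ by chance correlation with the residual, and loses about $\lambda D^2$ through normalization. The true advantage of $X_k$ is only of order $t^2$. Hence $k$ is displaced unless $\lambda\gtrsim\delta^2/t^2$. The edge $\{j_1,j_2\}$, on the other hand, needs $\lambda\lesssim t$. These demands conflict when $t^3\ll\delta^2$, and a similar conflict arises at the $k$-nodes.

### 4.2 A model with mixed signs

Let $X_1,X_2,X_6,\dots,X_p,Z_1,Z_2,Z_3$ be independent $\mathcal N(0,1)$ variables, and put
$$X_3=X_1+Z_1/n,\qquad X_4=X_2+Z_2/n,\qquad X_5=X_1+X_2+Z_3/n.$$
The edges are $\{1,2\},\{1,3\},\{1,5\},\{2,4\},\{2,5\}$. Each has $|\theta_{jk}|=n^2$, and all diagonal entries of $\Theta$ are at most $2n^2+1$. After rescaling to unit variances, $\Lambda_{\max}(\Sigma)\le5$ and $\beta_{\min}\ge(2+n^{-2})^{-3/2}\ge1/3$. Both ends of the edge $\{1,2\}$ have a near copy, and this edge is the one that is lost.

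## 5 Summary

For attractive models, the screening step of [17] needs neither sparsity nor an eigenvalue condition. Its limitation is that different edges at one node can require different penalties. Under (D.2), this makes $(\log p/n)^{1/3}$ the exact worst-case order of the partial correlation that one penalty per node can keep, while a grid of penalties attains $(\log p/n)^{1/2}$.

The upper bounds concern screening only and do not assert that false edges are excluded. The examples are ill-conditioned. This is unavoidable, since bounded degree and a bounded condition number give the square-root rate. We have not determined the thresholds for $p<n^2$, or for the larger class of walk-summable models.

## References

1. Bolthausen E, Deuschel J-D, Zeitouni O. Entropic repulsion of the lattice free field. Comm Math Phys, 1995, 170: 417–443
2. Dalalyan A S, Hebiri M, Lederer J. On the prediction performance of the Lasso. Bernoulli, 2017, 23: 552–581
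3. Gluskin E D. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math USSR Sb, 1989, 64: 85–96
4. Karlin S, Rinott Y. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. J Multivariate Anal, 1980, 10: 467–498
5. Kelner J, Koehler F, Meka R, Moitra A. Learning some popular Gaussian graphical models without condition number bounds. NeurIPS, 2020; arXiv:1905.01282
6. Kelner J, Koehler F, Meka R, Rohatgi D. On the power of preconditioning in sparse linear regression. FOCS, 2021
7. Luo S, Song R, Witten D. Sure screening for Gaussian graphical models. arXiv:1407.7819, 2014
8. Lyons R, Peres Y. Probability on Trees and Networks. New York: Cambridge University Press, 2016
9. Meinshausen N, Bühlmann P. High-dimensional graphs and variable selection with the Lasso. Ann Statist, 2006, 34: 1436–1462
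10. Meinshausen N, Bühlmann P. Stability selection. J R Stat Soc Ser B, 2010, 72: 417–473
11. Misra S, Vuffray M, Lokhov A Y. Information theoretic optimal learning of Gaussian graphical models. COLT, 2020
12. Slawski M, Hein M. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. Linear Algebra Appl, 2015, 473: 145–179
13. Tibshirani R J. The lasso problem and uniqueness. Electron J Stat, 2013, 7: 1456–1490
14. Wainwright M J. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans Inform Theory, 2009, 55: 2183–2202
15. Wang W, Wainwright M J, Ramchandran K. Information-theoretic bounds on model selection for Gaussian Markov random fields. ISIT, 2010
16. Wang Y, Roy U, Uhler C. Learning high-dimensional Gaussian graphical models under total positivity without adjustment of tuning parameters. AISTATS, 2020; arXiv:1906.05159
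17. Yang Y H, Zhu J. A two-step method for estimating high-dimensional Gaussian graphical models. Sci China Math, 2020, 63: 1203–1218
18. Zhang Y, Wainwright M J, Jordan M I. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electron J Stat, 2017, 11: 752–799
19. Zhou S, Rütimann P, Xu M, Bühlmann P. High-dimensional covariance estimation based on Gaussian graphical models. J Mach Learn Res, 2011, 12: 2975–3026

## Appendix A

The letters $c,C$ denote positive universal constants that may change from line to line. Inequalities between vectors are coordinatewise.

Almost surely, any $n$ or fewer columns are linearly independent, and no $n+1$ of the vectors $\pm x_l$ with distinct indices lie in an affine hyperplane. The LASSO residual $r$ is unique by strict convexity, and the columns with $|\langle x_l,r\rangle|=\lambda$ are then linearly independent. So the solution is unique for every penalty and every set of predictors, as in [13]. The same argument applies to the *nonnegative LASSO*, which adds the constraint $b\ge0$.

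### A.1 The lower bound

Fix a response $i$. For $Q\not\ni i$, let $\vartheta^Q(\lambda)=r/\lambda$, where $r$ is the residual of the LASSO of $x_i$ with the predictors in $Q$ left out. Write $\vartheta(\lambda)=\vartheta^\emptyset(\lambda)$. By duality, $\vartheta^Q(\lambda)$ is the projection of $x_i/\lambda$ onto
$$\{v:\ |\langle X_l,v\rangle|\le s_l\ \text{ for all }l\notin Q\cup\{i\}\}.$$
In particular, it is continuous in $\lambda$ and tends to $0$ as $\lambda\to\infty$. Part (b) below is the usual primal-dual witness argument [14].

**Lemma A.1.** *(a) If $\lambda'<\lambda$, then*
$$\|\vartheta^Q(\lambda')-\vartheta^Q(\lambda)\|^2\le\|\vartheta^Q(\lambda')\|^2-\|\vartheta^Q(\lambda)\|^2.$$
*In particular, $\|\vartheta^Q(\lambda)\|$ is nonincreasing in $\lambda$.*

*(b) If $|\langle X_u,\vartheta^Q(\lambda)\rangle|<s_u$ for all $u\in Q$, then $\vartheta(\lambda)=\vartheta^Q(\lambda)$ and $i$ selects no node of $Q$.*

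*Proof.* Write $v=\vartheta^Q(\lambda)$ and $v'=\vartheta^Q(\lambda')$. Projections are monotone maps, so $\langle x_i,v'-v\rangle\ge0$. Also $\langle x_i/\lambda-v,v'-v\rangle\le0$. Hence $\langle v,v'-v\rangle\ge0$, which is (a). In (b), the restricted solution, extended by zeros, satisfies the optimality conditions of the full problem. □

The next lemma is a version of Gluskin's bound for random polytopes [3].

**Lemma A.2.** *Suppose (D.2) holds. Let $Z_1,\dots,Z_m$ be independent $\mathcal N(0,I_n)$ vectors with $p^{3/4}\le m\le p$. With probability at least $1-p^{-2}$,*
$$\max_l\langle Z_l,w\rangle\ge\delta\|w\|/3\quad\text{for all }w\in\mathbb R^n.$$

*Proof.* For a Euclidean unit vector $v$ and large $p$, we have $\mathrm P(Z_l^{\mathrm T}v\ge\frac12\sqrt{\log p})\ge p^{-1/7}$. So no $Z_l$ reaches this level with probability at most $\exp(-p^{17/28})$. Take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points, using $n\le\sqrt p$. Except with probability $pe^{-n/2}$, all $Z_l$ have Euclidean norm at most $2\sqrt n$. Then $\max_lZ_l^{\mathrm T}v\ge\frac12\sqrt{\log p}-2/\sqrt n\ge\frac13\sqrt{\log p}$ for all unit $v$. □

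**Lemma A.3.** *Suppose (D.2) holds, and consider the model of Section 4.1. With probability at least $1-1/p$, the following hold for every core response $i$ and every $\lambda>0$.*

*(a) $\|\vartheta(\lambda)\|\ge c\min\{\sigma_i/\lambda,1/\delta\}$.*

*(b) If $i$ selects $k_1$ or $k_2$, then $\|\vartheta(\lambda)\|\le Ct^2/\delta^2$.*

*(c) If $i$ selects $j_1$ or $j_2$, then $\|\vartheta(\lambda)\|\ge c/t$.*

*(d) If $i\in\{k_1,k_2\}$ and $\lambda\ge t^2$, then $\|\vartheta(\lambda)\|\le C/\sqrt\lambda$.*

*Proof.* Within this proof, $c$ and $C$ do not depend on $B$ or $c_1$.

**Preliminary bounds.** On the component of the core, the model is a Gaussian free field in which $j_1$ and $j_2$ are joined to the ground by conductance $2$. Thus $\operatorname{Var}(X_u)$ and $\operatorname{Var}(X_u-X_v)$ are effective resistances [8, Chapter 2]. Rayleigh monotonicity gives $1/4\le\operatorname{Var}(X_u)\le2$ for all $u$, and $\operatorname{Var}(X_{k_b})\le3/4$.

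Increments along the tree edges are independent. So the tips $l$ of either tree satisfy
$$X_l=X_o+DZ_l+N_l,\tag{A.1}$$
where the $Z_l$ are independent standard normal variables and $\operatorname{Var}(N_l)=h\omega\le t^4$.

By Lemma A.2, Bernstein's inequality and a union bound, the following hold with probability at least $1-Cp^{-2}$.

- Each of the columns $X_u$, $X_u-X_v$, $N_l$ and $\epsilon_u$ has norm within a factor $1\pm0.01$ of its standard deviation.
- $|\langle\epsilon_i,X_l\rangle-\sigma_i^2\mathbf 1_{\{l=i\}}|\le C\delta\sigma_i$ for all core $i$ and all $l$.
- The conclusion of Lemma A.2 holds for the $Z_l$ of both trees.

In particular, $0.49<s_u<1.5$ for all $u$.

We use left-out sets $Q\not\ni i$ of three kinds: the empty set, a single $j$-node, and the set $Q_k$ of stem nodes that includes $k$ and excludes $o$. Whenever $k^+\notin Q$,
$$|\langle X_k,\vartheta^Q\rangle|\le s_{k^+}+\|X_k-X_{k^+}\|\,\|\vartheta^Q\|\le0.88+t\|\vartheta^Q\|.\tag{A.2}$$
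The node $o$ and the tips are always predictors. So (A.1) gives $D\delta\|\vartheta^Q\|/3\le3+2t^2\|\vartheta^Q\|$. As $D\delta\ge Bt^2$, taking $B\ge24$ yields $\|\vartheta^Q\|\le t^{-2}\le n$.

For $u\in Q$, let $\xi_u=X_u-\mathrm E(X_u\mid X_{Q^c})$. This column is independent of $X_{Q^c}$, which determines $x_o$ and the whole path $\vartheta^Q(\cdot)$. Consider $0$ and the points of the path with squared norm in $\{1/n,2/n,\dots,n^2\}$. By Lemma A.1(a) there are at most $n^3+1$ of them, and every point of the path with norm at most $n$ lies within $n^{-1/2}\le\delta$ of one with no larger norm. A Gaussian union bound over these points, together with $\|\xi_u\|\le2\operatorname{sd}(\xi_u)$, gives
$$|\langle\xi_u,\vartheta^Q(\lambda)\rangle|+|\langle\xi_u,x_o\rangle|\le C\delta\operatorname{sd}(\xi_u)\big(1+\|\vartheta^Q(\lambda)\|\big)\tag{A.3}$$
for all $\lambda,i,Q,u$, outside a further event of probability $p^{-2}$. The rest of the proof is deterministic.

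**Part (a).** We prove the bound for every $\vartheta^Q$. Let $b$ be the corresponding coefficient vector. The optimality conditions give $\langle x_i,r\rangle=\|r\|^2+\lambda\|b\|_1$, so
$$\|b\|_1\le\langle x_i,\vartheta^Q\rangle\le C(1+\sigma_i\|\vartheta^Q\|).$$
The last step uses $\sigma_i\asymp1$ for a $j$-node, and (A.2) with $\sigma_i\asymp t$ for a $k$-node. Therefore
$$2\sigma_i\lambda\|\vartheta^Q\|\ge\langle\epsilon_i,r\rangle\ge c\sigma_i^2-C\delta\sigma_i(1+\|b\|_1)\ge c\sigma_i^2-C\delta\sigma_i-C\delta\sigma_i^2\|\vartheta^Q\|.$$
Since $\delta\le c_1t\le Cc_1\sigma_i$, for small $c_1$ this gives $(\lambda/\sigma_i+\delta)\|\vartheta^Q\|\ge c$.

**Part (b).** Let $k\ne i$ be a $k$-node, let $k'$ be the other one, and take $Q=Q_k$. For $u\in Q$,
$$X_u=\pi_{uo}X_o+\sum_{v\in\{j_1,j_2,k'\}}\pi_{uv}X_v+\xi_u,\qquad \pi_{uv}=(\Theta_{QQ}^{-1})_{uk}\,g_{kv}.$$
The coefficients are nonnegative. They sum to one, because the rows of $\Theta$ indexed by $Q$ sum to zero. Moreover $\operatorname{Var}(\xi_u)\le\operatorname{Var}(X_u-X_o)\le t^2$, so $(\Theta_{QQ}^{-1})_{uk}=\operatorname{Cov}(\xi_u,\xi_k)\le t^2$. Hence
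$$\pi_{uj_1},\pi_{uj_2}\le t^2,\qquad \pi_{uk'}\le t,\qquad \pi_{uo}\ge1/2.$$

Put $R_1=B'D/\delta$ for a large constant $B'$, and suppose that $\|\vartheta^Q(\lambda)\|\ge R_1$. For either choice of sign, let
$$w=\pm\vartheta^Q(\lambda)-x_o,\qquad R=\|w\|\ge R_1/2\ge1,\qquad f_v=\langle X_v,w\rangle.$$
Every predictor $v\notin Q\cup\{i\}$ satisfies
$$f_v\le s_v-\langle X_v,x_o\rangle=\tfrac12s_v\|x_v-x_o\|^2\le C\|X_v-X_o\|^2.\tag{A.4}$$
Apply this to a tip $l$ of the tree at $k$ with $\langle Z_l,w\rangle\ge\delta R/3$. By (A.1), for $B\ge24$ and $B'$ large,
$$f_o\le CD^2-D\delta R/3+2t^2R\le-D\delta R/6.$$
Next apply (A.4) to $v=(k')^+$, for which $\operatorname{Var}(X_v-X_o)\le t+2t^2$. This gives $f_{k'}\le f_v+tR\le CtR$. Trivially $f_{j_1},f_{j_2}\le2R$. With (A.3), we obtain for all $u\in Q$
$$f_u\le-D\delta R/12+Ct^2R+C\delta tR\le(C-B/12)t^2R<0,$$
once $B$ is large. Thus $\pm\langle X_u,\vartheta^Q(\lambda)\rangle<\langle X_u,x_o\rangle\le s_u$, and Lemma A.1(b) applies.

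By (4.1), $R_1\le2BB'c_1^2/\delta$. For small $c_1$, the bound proved in part (a) and continuity give a $\lambda^*$ with $\|\vartheta^Q(\lambda^*)\|=R_1$. For all $\lambda\le\lambda^*$, we have shown that $k$ is not selected and that $\vartheta(\lambda)=\vartheta^Q(\lambda)$. So if $k$ is selected at $\lambda$, then $\lambda>\lambda^*$ and
$$\|\vartheta(\lambda)\|\le\|\vartheta(\lambda^*)\|=R_1\le2BB't^2/\delta^2.$$

**Part (c).** Let $j\ne i$ be a $j$-node, let $j'$ be the other one, and take $Q=\{j\}$. Then
$$X_j=(X_{k_1}+X_{k_2}+tX_{j'})/(4+t)+\xi_j.$$
By (A.2), (A.3) and $\delta\le t$,
$$|\langle X_j,\vartheta^Q\rangle|\le0.44+Ct(1+\|\vartheta^Q\|).$$
This is less than $s_j$ whenever $\|\vartheta^Q\|\le R_2:=c/t$, for a small $c$. So if $j$ is selected at $\lambda$, then $\|\vartheta^Q(\lambda)\|>R_2$, and some $\lambda^*>\lambda$ has $\|\vartheta^Q(\lambda^*)\|=R_2$. By Lemma A.1, $\|\vartheta(\lambda)\|\ge\|\vartheta(\lambda^*)\|=R_2$.

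**Part (d).** Compare the minimum of the LASSO objective with its value at the coefficient vector that puts weight one on $i^+$. This gives $\|r\|^2\le\|x_i-x_{i^+}\|^2+2\lambda\le Ct^2+2\lambda\le C\lambda$. □

*Proof of Theorem 3.1.* Let $c_2\le c_1$ be a small constant. Both choices of $t$ below satisfy (4.1) when $c_0$ is small enough. We work on the event of Lemma A.3.

(i) Take $t=c_2\delta^{2/3}$. For small $c_2$, the bounds in Lemma A.3(b) and (c) are incompatible. So there is no penalty at which a core node selects both a $j$-node and a $k$-node.

Suppose that $S\subseteq\hat A(\lambda_1,\dots,\lambda_p)$. Since $\{j_1,j_2\}$ is kept, some $j_a$ selects a $j$-node, and hence no $k$-node. Since $\{k_1,k_2\}$ is kept, some $k_b$ selects a $k$-node, and hence no $j$-node. Then the edge $\{j_a,k_b\}$ is lost, a contradiction.

(ii) If $\delta\le\lambda\le\delta^{2/3}$, take $t=c_2\delta/\sqrt\lambda$, so that $t\le c_2\sqrt\lambda$. For a $j$-node, Lemma A.3(a) gives $\|\vartheta(\lambda)\|\ge c/\lambda=cc_2^{-2}t^2/\delta^2$. By (b), it selects no $k$-node. For a $k$-node, (d) gives $\|\vartheta(\lambda)\|\le Cc_2/t$. By (c), it selects no $j$-node. All four edges $\{j_a,k_b\}$ are therefore lost.

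If $\delta^{2/3}<\lambda\le1$, use instead a model with a single edge, of correlation $\lambda/2$. With probability at least $1-1/p$, all sample correlations between distinct variables are at most $\lambda/2+C\delta<\lambda$ in absolute value. Then $\hat A(\lambda)$ is empty. □

### A.2 The upper bound

Throughout this subsection, (D.1) holds and $\Sigma_{ll}=1$. The inverse of a positive definite matrix with nonpositive off-diagonal entries is entrywise nonnegative, and it is positive within each connected component. Since $\Sigma_{jk}=\sum_{l\ne j}\beta_{jl}\Sigma_{lk}$ for $k\neq j$, it follows that
$$0\le\beta_{jk}\le1.\tag{A.5}$$

The proof avoids a union bound over the possible supports of the LASSO by conditioning on the support. The other columns then form a Gaussian field constrained to lie below a barrier. We control this field by a shift and a correlation inequality, a technique from the study of entropic repulsion [1].

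We use the following form of the FKG inequality [4]. If a density on $\mathbb R^m$ satisfies $f(y\vee y')f(y\wedge y')\ge f(y)f(y')$, then any two square-integrable increasing functions have nonnegative covariance under it. This applies to an attractive Gaussian density restricted to a product of intervals.

**Lemma A.4.** *Fix $H\subseteq V$ and a union $V_0$ of connected components of the graph. Let $e$ be a function of $X_H$ with $\|e\|=1$, and put*
$$\phi_l=\langle X_l,e\rangle,\qquad X_l^\perp=X_l-\phi_le.$$
*For $l\notin H$, let $a_l\ge0$ be a function of $(X_H,X_l^\perp)$. Define*
$$U=\{l\in V_0\setminus H:\phi_l\le a_l\},\qquad \mathcal F=\sigma\big(X_H,(X_l^\perp)_{l\in V},U,\phi_{U^c}\big).$$
*Given $\mathcal F$, let $\psi\sim\mathcal N(0,(n\Theta_{UU})^{-1})$. Let $u\in\mathbb R^U$ satisfy $\Theta_{UU}u\ge0$, and let $\mathcal B\subseteq\mathbb R^U$ be a decreasing set, both determined by $\mathcal F$. Then, on the event $\{\phi_H\ge0\}$,*
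$$\mathrm P(\phi_U+u\in\mathcal B\mid\mathcal F)\le\frac{\mathrm P(\psi\in\mathcal B\mid\mathcal F)}{\mathrm P(\psi\le a_U+u\mid\mathcal F)}.$$

*Proof.* Given $X_H$, the rows of $X_{H^c}$ are independent Gaussian vectors with a common covariance. So $\phi_{H^c}$ is conditionally independent of $(X_l^\perp)$. Its conditional density is proportional to $\exp(-n\phi^{\mathrm T}\Theta\phi/2)$, with $\phi_H$ held fixed.

Given $\mathcal F$, the vector $\phi_U$ therefore has the law $\mathcal N(\mu,(n\Theta_{UU})^{-1})$ conditioned on $\phi_U\le a_U$, where $\Theta_{UU}\mu=-\Theta_{UU^c}\phi_{U^c}$. On $\{\phi_H\ge0\}$ we have $\phi\ge0$ on $V_0\setminus U$, and so $\Theta_{UU}\mu\ge0$.

The law of $\phi_U+u$ thus has a density with respect to the law of $\psi$ conditioned on $\psi\le a_U+u$. This density is proportional to $\exp\{ny^{\mathrm T}\Theta_{UU}(\mu+u)\}$, an increasing function of $y$. By the FKG inequality,
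$$\mathrm P(\phi_U+u\in\mathcal B\mid\mathcal F)\le\mathrm P(\psi\in\mathcal B\mid\mathcal F,\ \psi\le a_U+u),$$
which gives the claim. □

We apply the lemma to the nonnegative LASSO of $x_j$ on a set $F$ of predictors. Its optimality conditions are $\langle x_l,r\rangle\le\lambda$ for $l\in F$, with equality on its support $\hat T$. For $\lambda\le1$, its residual satisfies $\lambda\le\|r\|\le1$ and $\langle x_j,r\rangle\ge\|r\|^2$.

For a fixed $T\subseteq F$, let $r_T$ be the residual of the nonnegative LASSO on the predictors $T$ alone. By uniqueness, almost surely
$$\{\hat T=T\}=\{\text{the solution on }T\text{ has support }T\}\cap\bigcap_{l\in F\setminus T}\{\langle X_l,r_T\rangle\le\lambda s_l\}.\tag{A.6}$$
We will take $H=T\cup F^c$, define $e$ from $r_T$ and $X_H$, and choose $a_l$ so that $\phi_l\le a_l$ implies the $l$-th constraint in (A.6). The columns outside $U$ are $\mathcal F$-measurable, so the event (A.6) then belongs to $\mathcal F$. These events are disjoint for different $T$. Hence a uniform bound on the conditional probabilities in Lemma A.4 is also an unconditional bound.

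*Proof of Theorem 3.2.* Put $\Delta=C_0\delta$ and $K=100C_0^2$, where $C_0\ge1$ is a large universal constant. By (3.1) and (A.5),
$$100\Delta\le\lambda\le0.01.$$
Let $\mathcal G$ be the event that
$$|\langle f,g\rangle-\operatorname{Cov}(f,g)|\le\Delta\operatorname{sd}(f)\operatorname{sd}(g)\tag{A.7}$$
for every three of the variables $X_1,\dots,X_p,\epsilon_j,\epsilon_k$ and all linear combinations $f,g$ of those three. Concentration of Wishart matrices of dimension at most three gives $\mathrm P(\mathcal G^c)\le p^{-5}$. Below, "with high probability" means on $\mathcal G$ and outside a further event of probability at most $p^{-5}$.

**Step 1. With high probability, the LASSO equals the nonnegative LASSO.**

Take $F=V\setminus\{j\}$ and $V_0=V$. On $\{\hat T=T\}$, set
$$e=r/\|r\|,\qquad a_l=\lambda\|X_l^\perp\|/\|r\|.$$
Then $\phi_H\ge0$, and $\phi_l\le a_l$ implies $\langle X_l,r\rangle\le\lambda s_l$.

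On $\mathcal G$, every $l\in U$ has $a_l\ge\Delta$. Otherwise $\|X_l^\perp\|<\|r\|/100$ and $\phi_l<\Delta$. Since $s_l\ge0.99$, this forces $\phi_l\le-1/2$. As $\langle e,x_j\rangle\ge\|r\|$, we would get
$$\langle X_l,x_j\rangle\le-\|r\|/2+\|r\|/100\le-0.49\lambda\le-49\Delta.$$
This contradicts (A.7), because $\Sigma_{jl}\ge0$.

Apply Lemma A.4 on the $\mathcal F$-measurable event $\{a_l\ge\Delta\text{ for all }l\in U\}$, with $u=0$ and $\mathcal B=\{y:\min_ly_l<-\Delta\}$. Since $\operatorname{Var}(\psi_l)\le1/n$, the resulting bound is at most $2p\exp(-n\Delta^2/2)\le p^{-5}$. So with high probability $\phi_l\ge-\Delta$ for all $l$, and hence $\langle x_l,r\rangle\ge-2\Delta>-\lambda$. The nonnegative solution then satisfies the optimality conditions of the LASSO.

From now on, $b$ and $r$ denote the solution and residual of the nonnegative LASSO on $F=V\setminus\{j,k\}$. Put $\alpha=\langle x_k,r\rangle$. Suppose the conclusion of Step 1 holds and $\hat\beta_{jk}(\lambda)$ is not positive. Then it is zero, $r$ is the LASSO residual, and $|\alpha|\le\lambda$. It therefore suffices to rule out $|\alpha|\le\lambda$.

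**Step 2. On $\mathcal G$, the quantity $\nu=\langle x_j,r\rangle-\lambda$ is at least $\sigma_j^2/2$.**

Let
$$q=r-\lambda x_j=(1-\lambda)x_j-\sum_lb_lx_l,\qquad P=\sum_lb_l\|x_j-x_l\|^2.$$
We have $\langle x_j,q\rangle=\nu$, and $\langle x_l,q\rangle=\lambda\|x_j-x_l\|^2/2$ for $l\in\hat T$. Hence $\|q\|^2=(1-\lambda)\nu-\lambda P/2$, which gives $\|q\|^2\le\nu$ and $P\le2\nu/\lambda$. Also,
$$q=\sum_lb_l(x_j-x_l)+\gamma x_j,\qquad\gamma=1-\lambda-\sum_lb_l.$$
Taking the inner product with $x_j$ shows that $\gamma=\nu-P/2$.

Regard $f=x_j-x_l$ as a linear combination of $X_j$ and $X_l$ with fixed coefficients. Then $\operatorname{Cov}(\epsilon_j,f)=\sigma_j^2/s_j$ and $\operatorname{sd}(f)\ge\sigma_j/s_j$. So (A.7) gives
$$\langle\epsilon_j,x_j-x_l\rangle\ge\sigma_j^2/s_j-\Delta s_j\operatorname{sd}(f)^2\ge\sigma_j^2/s_j-2\Delta\|x_j-x_l\|^2.$$
It also gives $|\langle\epsilon_j,x_j\rangle-\sigma_j^2/s_j|\le2\Delta$. Therefore
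$$1.01\,\sigma_j\sqrt\nu\ge\langle\epsilon_j,q\rangle\ge(1-\lambda)\sigma_j^2/s_j-2\Delta P-2\Delta(\nu+P/2)\ge0.98\,\sigma_j^2-0.1\,\nu.$$
This is impossible if $\nu<\sigma_j^2/2$.

**Step 3. The field around $k$.**

Work on $\{\hat T=T\}\cap\{|\alpha|\le\lambda\}$, with $H=T\cup\{j,k\}$. Here $\alpha=\langle x_k,r_T\rangle$, so the additional condition involves only $X_H$. Let $V_0$ be the connected component of $k$. Put
$$w=r-\alpha x_k,\qquad\tau=\|w\|,\qquad e=w/\tau,\qquad W=\langle x_j,w\rangle.$$
Almost surely $0<\tau\le1$. We have $\phi_k=0$, and $\langle x_l,w\rangle=\lambda-\alpha\langle x_l,x_k\rangle\ge0$ for $l\in T$. Since $x_j=r+\sum_lb_lx_l$, it follows that $W\ge\langle r,w\rangle=\tau^2$. In particular, $\phi_H\ge0$. Also $W=\lambda+\nu-\alpha\langle x_j,x_k\rangle\ge\nu$. Thus, on $\mathcal G$,
$$W\ge\max\{\tau^2,\sigma_j^2/2\}.\tag{A.8}$$

For $l\notin H$, let $m_l=\langle X_l^\perp,x_k\rangle$ and $z_l^2=\|X_l^\perp\|^2-m_l^2$. Define
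$$a_l=\frac{\lambda(\|X_l^\perp\|-|m_l|)}\tau\ \ge\ \frac{\lambda z_l^2}{2s_l\tau}.\tag{A.9}$$
If $\phi_l\le a_l$, then $\langle X_l,r\rangle=\alpha m_l+\tau\phi_l\le\lambda\|X_l^\perp\|\le\lambda s_l$, as required.

Let $d_l=(1-\Sigma_{kl}^2)^{1/2}$, and choose the shift
$$u_l=\eta\Sigma_{kl},\qquad\eta=\max_{l\in U}\frac{(\Delta d_l-a_l)_+}{\Sigma_{kl}},$$
with $\eta=0$ if $U$ is empty. Since $k\notin U$, we have $\Theta_{UU}\Sigma_{Uk}=-\Theta_{UU^c}\Sigma_{U^ck}\ge0$. So $u$ is admissible in Lemma A.4, and $a_l+u_l\ge\Delta d_l$ on $U$. Again because $k\notin U$,
$$\operatorname{Var}(\psi_l)\le\frac{d_l^2}n,\qquad\operatorname{Var}\Big(\sum_{l\in U}\beta_{kl}\psi_l\Big)=\frac{\operatorname{Var}(\epsilon_k\mid X_{U^c})}n\le\frac{\sigma_k^2}n,$$
where $U$ is treated as a fixed set. Apply the lemma to the decreasing set
$$\mathcal B=\{y:y_l<-\Delta d_l\text{ for some }l\in U\}\cup\Big\{y:\sum_{l\in U}\beta_{kl}y_l<-\Delta\sigma_k\Big\}.$$
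The resulting bound is at most $2p\exp(-n\Delta^2/2)\le p^{-5}$. Note that $\sum_{l\ne k}\beta_{kl}\Sigma_{kl}=1-\sigma_k^2\le1$. So with high probability, if $|\alpha|\le\lambda$, then
$$\phi_l\ge-u_l-\Delta d_l\quad(l\in U),\qquad\sum_{l\in U}\beta_{kl}\phi_l\ge-\eta-\Delta\sigma_k.\tag{A.10}$$

We next show that $\eta\le\Delta^2\tau/\lambda$. Suppose that $\eta>0$, and let $l$ attain the maximum in its definition. Then $a_l<\Delta d_l$ and $u_l\le\Delta d_l$, so $|\phi_l|\le2\Delta d_l$ by (A.10). On $\mathcal G$,
$$z_l^2+\phi_l^2=\min_{v\in\mathbb R}\|X_l-vX_k\|^2\ge(1-\Delta)d_l^2.$$
Hence (A.9) gives $a_l\ge\lambda d_l^2/(3\tau)$. Together with $a_l<\Delta d_l$, this yields $d_l\le0.03$ and $\Sigma_{kl}\ge0.99$. Therefore
$$\eta\le\frac1{0.99}\Big(\Delta d_l-\frac{\lambda d_l^2}{3\tau}\Big)\le\frac{\Delta^2\tau}\lambda.$$

Since $\phi_k=0$, we have $-\langle\epsilon_k,e\rangle=\sum_{l\ne k}\beta_{kl}\phi_l$. The terms with $l\notin U$ are nonnegative, and $\tau\phi_j=s_jW$. Multiplying by $\tau$ and using (A.10), we obtain
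$$\beta_{kj}s_jW\le\frac{\Delta^2\tau^2}\lambda+\Delta\sigma_k\tau+|\langle\epsilon_k,w\rangle|.\tag{A.11}$$

**Step 4. Conclusion.**

The column $\epsilon_k$ is independent of the pair $(r,M)$, where $M=X_k-\epsilon_k$. So with high probability its projection onto the span of $r$ and $M$ has norm at most $\Delta\sigma_k$. Write
$$w=(r-\alpha M/s_k)-\alpha\epsilon_k/s_k.$$
The first term lies in that span, and its norm is at most $\tau+2\lambda\sigma_k$ when $|\alpha|\le\lambda$. It follows that $|\langle\epsilon_k,w\rangle|\le\Delta\sigma_k\tau+2\lambda\sigma_k^2$.

Insert this in (A.11), and use $2\Delta\sigma_k\tau\le\Delta^2\tau^2/\lambda+\lambda\sigma_k^2$. This gives
$$\beta_{kj}s_jW\le2\Delta^2\tau^2/\lambda+3\lambda\sigma_k^2.$$
Divide by $\beta_{kj}W$. By (A.8), the identity $\sigma_k^2/\sigma_j^2=\beta_{kj}/\beta_{jk}$ and (3.1),
$$s_j\le\frac{2\Delta^2}{\lambda\beta_{kj}}+\frac{6\lambda}{\beta_{jk}}\le\frac{2C_0^2+6}K\le0.08.$$
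This contradicts $s_j\ge0.99$. The exceptional events have total probability at most $4p^{-5}\le p^{-3}$. □

*Proof of Corollary 3.3.* Orient each edge so that $\beta_{jk}\ge\beta_{kj}$. Then $\beta_{jk}\ge\rho$, and $\beta_{kj}\ge\rho^2$ by (A.5). In cases (i) and (ii), condition (3.1) follows directly.

In case (iii), let $\lambda$ be the largest grid point not exceeding $\beta_{jk}/K$. It exists because $\beta_{jk}\ge K^2\delta$. Then $\lambda>\beta_{jk}/(2K)$, so $\lambda\beta_{kj}\ge\rho^2/(2K)\ge K\delta^2$, and (3.1) holds again. A union bound over the edges completes the proof. □

### A.3 The model with mixed signs

*Proof of Proposition 3.4.* In the model of Section 4.2, take the response $i=1$ and $Q=\{2,4,5\}$. The path $\vartheta^Q(\cdot)$ is a function of $X_{Q^c}$, which is independent of $X_2$. Apply Lemma A.2 to $X_6,\dots,X_p$. With probability at least $1-2p^{-2}$, these columns also have norm at most $2$, and then $\sup_\lambda\|\vartheta^Q(\lambda)\|\le6/\delta$.

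Condition on such a value of $X_{Q^c}$. By Lemma A.1(a), the increments of the Gaussian process $\sqrt n\langle X_2,\vartheta^Q(\lambda)\rangle$ have variances no larger than those of a Brownian motion evaluated at the times $\|\vartheta^Q(\lambda)\|^2\le36/\delta^2$. The Sudakov–Fernique inequality and symmetry give
$$\mathrm E\sup_\lambda|\langle X_2,\vartheta^Q(\lambda)\rangle|\le\frac{12}{\delta\sqrt n}=\frac{12}{\sqrt{\log p}}.$$
So, with probability at least $1-C/\sqrt{\log p}$, this supremum is at most $0.1$ and all the columns $X_l,Z_l$ have norms within a factor $1\pm0.01$ of their standard deviations. Since $\|\vartheta^Q\|/n\le6/\sqrt n$, we then have, for all $\lambda$,
$$|\langle X_2,\vartheta^Q\rangle|<s_2,\qquad|\langle X_4,\vartheta^Q\rangle|\le0.1+\frac C{\sqrt n}<s_4,\qquad|\langle X_5,\vartheta^Q\rangle|\le s_3+0.1+\frac C{\sqrt n}<s_5.$$
By Lemma A.1(b), node $1$ does not select node $2$ at any penalty. The same argument applies with the two nodes exchanged, so the edge $\{1,2\}$ is lost for every choice of penalties. □
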